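# Random Matrix Statistics in Correlation Fronts of Weakly Interacting Two-Component Fermions beyond the Kinetic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study propagating correlation fronts of two-component fermions on a half-filled one-dimensional lattice, starting from an alternating state. Fermions of the same component interact through an arbitrary finite-range density interaction of strength $U$, and different components do not interact. For $t\to\infty$ with $|U|\le t^{-4/9-\varepsilon}$, we determine every fixed-order moment of the front up to a vanishing additive error. This regime contains all values of the kinetic time $U^2t$ and allows it to diverge. We prove that the interaction acts on the moments as a single Gaussian phase common to the whole front, and we compute its variance. Phase-sensitive moments therefore decay on the kinetic time scale. Phase-insensitive moments keep their free values, which are given by Gaussian orthogonal and symplectic random matrices at the soft edge. The proof does not use integrability.

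*Introduction.—* After a quench, correlations spread inside a light cone [1,2]. Fujimoto and Sasamoto [3] discovered that the edge of this cone carries random matrix statistics. For free fermions released from an alternating state, they expressed all moments of a cumulative correlation operator through the Gaussian Orthogonal and Symplectic Ensembles (GOE and GSE). They left the effect of interactions open.

For particle-density fronts, the corresponding question has a long history. The free result [4] is modified in the XXZ chain [5], and exact edge statistics have been obtained for the folded XXZ chain [6] and the XXZ chain [7]. Those fronts run into a vacuum, and the exact results rely on integrability. A correlation front instead crosses a half-filled background, which scatters it at all times. At coupling $U$, the scattering becomes an effect of order one at the kinetic time $t\sim U^{-2}$.

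This time scale is difficult to reach rigorously. The general comparison with free dynamics in Ref. [8] applies in one dimension for $t\ll|U|^{-1/2}$. Kinetic damping of the equilibrium two-point function was proved in Ref. [9] for dimension $d\ge4$ and small $U^2t$. In one dimension, numerical work indicates that the Airy shape of the front persists at weak coupling [10]. Resummations and numerics predict a decay rate of order $U^2$ at the front momenta $\pm\pi/2$, with a logarithmic enhancement elsewhere [11].

In this Letter, we solve the weak-coupling problem for a two-component version of the alternating quench, with finite-range density interactions inside each component. At $U=0$, its moments are exactly those of Ref. [3]. We obtain all fixed-order moments for $1\ll t\le|U|^{-a}$, for any $a<9/4$. The table summarizes their limits, where $\mathcal M_n$ is the GOE/GSE moment of Ref. [3] and $\Gamma$ is an explicit constant.

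| Regime | Moment $M_{n,0}$ | Phase-insensitive moment $M_{n,n}$ |
|---|---|---|
| $U^2t\to0$ | $\mathcal M_n$ | $\mathcal M_n^2$ |
| $U^2t\to\kappa$ | $e^{-n^2\Gamma\kappa/2}\mathcal M_n$ | $\mathcal M_n^2$ |
| $U^{-2}\ll t\le\lvert U\rvert^{-a}$ | $0$ | $\mathcal M_n^2$ |

*Setup.—* Let $\hat a_m$ and $\hat b_m$ annihilate the two components on the open chain $\{-L,\dots,L\}$. The Hamiltonian is $\hat H:=\hat h[a]+\hat h[b]$, where

$$
\hat h[a]:=-\sum_m(\hat a_{m+1}^\dagger\hat a_m+\hat a_m^\dagger\hat a_{m+1})+U\sum_{m<m'}V_{m'-m}\left(\hat a_m^\dagger\hat a_m-\tfrac12\right)\left(\hat a_{m'}^\dagger\hat a_{m'}-\tfrac12\right).\tag{1}
$$

The real coefficients $V_r=V_{-r}$ vanish for $r=0$ and $|r|>r_0$, and are not all zero. The nearest-neighbor case is the XXZ chain. The initial state is

$$
|\psi\rangle:=\prod_{m}\frac{\hat a_m^\dagger+(-1)^m\hat b_m^\dagger}{\sqrt2}\,|0\rangle .\tag{2}
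$$

Each of the species $(\hat a\pm\hat b)/\sqrt2$ thus occupies every other site. We write $\langle\bullet\rangle_t$ for the expectation in $e^{-{\rm i}\hat Ht}|\psi\rangle$.

Following Ref. [3], we probe the front with

$$
\hat F_l:=\sum_{m=l}^L\hat f_m,\qquad \hat f_m:=\hat a_m^\dagger\hat b_{-m},\qquad l=l_{t,s}:=\lfloor 2t+s(2t)^{1/3}/2\rfloor .\tag{3}
$$

We consider the mixed moments

$$
M_{j,k}(t,l):=\sum_{\substack{l\le m_1,\dots,m_{j+k}\le L\\ \text{distinct}}}\left\langle\hat f_{m_1}\cdots\hat f_{m_j}\hat f^\dagger_{m_{j+1}}\cdots\hat f^\dagger_{m_{j+k}}\right\rangle_t .\tag{4}
$$

Since the $\hat f_m$ commute and square to zero, $M_{n,0}=\langle\hat F_l^{\,n}\rangle_t$. For $U=0$ and $L\to\infty$, one has $\langle e^{z\hat F_l}\rangle_t=\det[\delta_{m,m'}+\frac z2J_{m+m'}(4t)]_{\ell^2[l,\infty)}$, where $J_m$ is the Bessel function. This is the generating function of Ref. [3], whose moments tend to

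$$
\mathcal M_n(s):=\frac1{4^n}\int_{(s,\infty)^n}\det\left[{\rm Ai}\left(\frac{x_p+x_q}2\right)\right]_{p,q=1}^n d^nx,\qquad\mathcal M_0:=1 .\tag{5}
$$

*Appearance of a Gaussian phase.—* The interaction enters the answer only through

$$
\Gamma:=\sum_{r,r'\ge1}V_rV_{r'}\min(r,r')=\sum_{i\ge1}\Big(\sum_{r\ge i}V_r\Big)^2>0 .\tag{6}
$$

**Theorem.** *Fix $V$, integers $j,k\ge0$ with $n:=j+k\ge1$, $s\in\mathbb R$, and $\varepsilon>0$. For the quench defined by Eqs. (1) and (2), as $t\to\infty$,*

$$
M_{j,k}(t,l_{t,s})=e^{-(j-k)^2\Gamma U^2t/2}\,\mathcal M_j(s)\,\mathcal M_k(s)+o(1),\tag{7}
$$

*uniformly in $|U|\le t^{-4/9-\varepsilon}$ and $L\ge4t$.*

In particular, if $U^2t\to\kappa$ for any $\kappa\in[0,\infty)$, then

$$
M_{j,k}\to\mathbb E\big[e^{{\rm i}(j-k)\varphi}\big]\mathcal M_j\mathcal M_k,\tag{8}
$$

where $\varphi$ is a centered Gaussian variable of variance $\Gamma\kappa$. These are the free moments after the substitution $\hat f_m\to e^{{\rm i}\varphi}\hat f_m$, with the same $\varphi$ for every $m$.

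We outline the proof here and give it in full in the Supplemental Material (SM).

First, the state (2) is an infinite-temperature thermofield double state [12]. The quench therefore reduces to the Heisenberg evolution of one component over the time $T:=2t$. We regard operators as vectors in a Fock space [13,14] of auxiliary fermions $c_{x\sigma}$, where $\sigma=+$ and $\sigma=-$ represent factors $\hat a^\dagger$ and $\hat a$. Section I of SM gives

$$
M_{j,k}(t,l)=\frac{j!\,k!}{2^n}\sum_S\langle e_S,e^{T\mathcal L}\mathcal Ie_S\rangle .\tag{9}
$$

Here $S$ runs over configurations of $j$ plus and $k$ minus particles on distinct sites of $[l,L]$, $e_S$ is the basis vector of $S$, and $\mathcal I$ is the inversion $c_{x\sigma}\to c_{-x,\sigma}$. The generator is

$$
\mathcal L=\mathcal L_0+{\rm i}U(B+B^\dagger),\quad
\mathcal L_0=\sum_{x,\sigma}(c^\dagger_{x+1,\sigma}c_{x\sigma}-c^\dagger_{x\sigma}c_{x+1,\sigma}),\quad
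B=\frac12\sum_{x,y}V_{x-y}Q_x\,c^\dagger_{y+}c^\dagger_{y-},\tag{10}
$$

with the charge density $Q_x:=\sum_\sigma\sigma c^\dagger_{x\sigma}c_{x\sigma}$.

Second, we prove that the support of an operator spreads, in the Hilbert–Schmidt norm, at a velocity of at most $2+CU^2$ (Sec. II of SM). Consequently, only a strip of width slightly larger than $t^{1/3}$, moving with the front, contributes to Eq. (9). No information about the dynamics behind this strip is needed.

Third, we remove the interaction inside the strip by an explicit transformation (Secs. III–VI of SM). What remains is the generator

$$
\mathcal L_0-\tfrac14\Gamma U^2Q^2,\qquad Q:=\sum_xQ_x .\tag{11}
$$

The damping depends only on the total charge, which equals $j-k$ in Eq. (9). Finally, we control the sum over $S$ by a trace-norm estimate and obtain Eq. (7) (Sec. VII of SM).

*Survival of the GOE and GSE moments.—* Using Bornemann's formulas [15], Ref. [3] expressed every $\mathcal M_n$ through the soft-edge correlation functions $R^{\rm GOE}_p$ and $R^{\rm GSE}_p$. In the normalization of that work,

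$$
\mathcal M_1=\frac12\int_s^\infty\big(R_1^{\rm GOE}-2R_1^{\rm GSE}\big)dx,\qquad
\mathcal M_{2p}=\frac{(-1)^p(2p)!}{4^p\,p!}\int_{(s,\infty)^p}R_p^{\rm GSE}\,d^px .\tag{12}
$$

Within the regime of the theorem, Eq. (7) has two consequences. If $\mathcal M_n(s)\neq0$, the moment $\langle\hat F_l^{\,n}\rangle_t$ tends to its random matrix value if and only if $U^2t\to0$. In contrast, the moments with $j=k$ are undamped. For example,

$$
M_{2p,2p}(t,l_{t,s})\to\left[\frac{(2p)!}{4^p\,p!}\int_{(s,\infty)^p}R_p^{\rm GSE}\,d^px\right]^2\tag{13}
$$

for every $V$, even when $U^2t\to\infty$. Random matrix statistics are thus still present at times when every $\langle\hat F_l^{\,n}\rangle_t$ has decayed to zero.

*Discussion.—* We comment on (i) the origin of the phase and (ii) the scope of the theorem.

As to (i), dephasing by forward scattering is a familiar picture for one-dimensional single-particle Green's functions [16]. It gives a heuristic reading of $\Gamma$. Put $\hat V(q):=\sum_rV_re^{{\rm i}qr}$. A front fermion overtakes a background mode at relative momentum $q$ with velocity $2-2\cos q$, and the phase shift is $U[\hat V(0)-\hat V(q)]/(2-2\cos q)$. Independent occupations of variance $1/4$ then give the phase variance

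$$
\frac{U^2T}4\int_{-\pi}^\pi\frac{dq}{2\pi}\frac{[\hat V(0)-\hat V(q)]^2}{2-2\cos q}=\Gamma U^2t .
$$

All front fermions overtake nearly the same background particles, which explains why they share one phase.

As to (ii), Eq. (7) concerns moments of fixed order, and its error is additive. We do not prove convergence of the full generating function, and we do not claim that the exponent $9/4$ is optimal. The reduction (9) needs the two components and the absence of interactions between them. The interacting one-component quench proposed in Ref. [3] does not have this structure and is not covered by our theorem.

*Conclusions and prospects.—* For the two-component alternating quench with weak interactions inside each component, we determined the fixed-order moments of the correlation front through and beyond the kinetic time. The interaction randomizes one global phase and otherwise preserves the GOE and GSE statistics.

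At fixed $U$, operator fronts are expected to broaden diffusively [17], so the phase-insensitive moments should eventually change as well. Finding this second crossover is a natural next problem. Another is the one-component quench, in which the background is itself out of equilibrium.

---

# Supplemental Material

The sections below contain:

- (I) Derivation of Eqs. (9) and (10),
- (II) Light-cone bound,
- (III) Weighted norms around the front,
- (IV) Removal of the interaction at first order,
- (V) Evaluation of the second-order terms,
- (VI) Derivation of Eq. (11),
- (VII) Derivation of Eq. (7).

We assume $|U|\le t^{-4/9-\varepsilon}$ and $L\ge4t$, with $t$ large. All estimates are uniform in $U$ and $L$. An error is *negligible* if it is smaller than every power of $1/t$. We denote the number of auxiliary fermions by $\mathcal N$ and their vacuum by $\Omega$.

## I. Derivation of Eqs. (9) and (10)

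The state (2) satisfies

$$
\hat b_m|\psi\rangle=(-1)^m\hat a_m|\psi\rangle,\qquad \hat b_m^\dagger|\psi\rangle=-(-1)^m\hat a_m^\dagger|\psi\rangle .\tag{S-1}
$$

Hence each hopping term of $\hat h[b]$ acts on $|\psi\rangle$ as the corresponding term of $\hat h[a]$, and $\hat b_m^\dagger\hat b_m-\frac12$ acts as $-(\hat a_m^\dagger\hat a_m-\frac12)$. It follows that $\hat h[b]|\psi\rangle=\hat h[a]|\psi\rangle$. The two Hamiltonians commute, so $e^{-{\rm i}\hat Ht}|\psi\rangle=e^{-{\rm i}T\hat h[a]}|\psi\rangle$. On the algebra generated by the $\hat a_m$, the expectation in $|\psi\rangle$ is the normalized trace ${\rm tr}$.

Define

$$
\hat\gamma_{x+}:=\sqrt2(-{\rm i})^x\hat a_{-x}^\dagger,\quad\hat\gamma_{x-}:=\hat\gamma_{x+}^\dagger,\quad
\hat\beta_{x+}:=\sqrt2(-{\rm i})^x\hat b_{-x},\quad\hat\beta_{x-}:=-\hat\beta_{x+}^\dagger .
$$

The operator $\frac12\hat\gamma_{-m,\sigma}\hat\beta_{m\sigma}$ equals $\hat f_m$ for $\sigma=+$ and $\hat f_m^\dagger$ for $\sigma=-$. Equation (S-1) gives $\hat\beta_{m\sigma}|\psi\rangle=\hat\gamma_{m\sigma}^\dagger|\psi\rangle$. Since each $\hat\beta$ commutes with even functions of the $\hat a$'s, we can eliminate the $\hat\beta$'s successively from the right:

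$$
\Big\langle\prod_{i=1}^n\hat\gamma_{-m_i,\sigma_i}\hat\beta_{m_i\sigma_i}\Big\rangle_t
={\rm tr}\Big[\Big(\prod_i\hat\gamma_{m_i\sigma_i}\Big)^\dagger e^{{\rm i}T\hat h[a]}\Big(\prod_i\hat\gamma_{-m_i,\sigma_i}\Big)e^{-{\rm i}T\hat h[a]}\Big].\tag{S-2}
$$

The antisymmetrized products of the $\hat\gamma$'s form an orthonormal basis for the inner product ${\rm tr}(\hat O^\dagger\hat O')$. We identify them with the corresponding vectors $c^\dagger\cdots c^\dagger\Omega$. Then Eq. (S-2) yields Eq. (9) with $\mathcal L={\rm i}[\hat h[a],\bullet]$.

The hopping part of $\mathcal L$ sends $\hat\gamma_{x\sigma}$ to $\hat\gamma_{x+1,\sigma}-\hat\gamma_{x-1,\sigma}$ and is a derivation, so it equals $\mathcal L_0$.

A doubly occupied site represents $\hat Z_x:=2\hat a_{-x}^\dagger\hat a_{-x}-1$. Put $\xi_x:=c^\dagger_{x+}c^\dagger_{x-}+c_{x-}c_{x+}$. Left and right multiplication by $\hat Z_x$ are $\xi_x+Q_x$ and $\xi_x-Q_x$, respectively. Therefore $[\hat Z_x\hat Z_y,\bullet]=2(Q_x\xi_y+\xi_xQ_y)$, which proves Eq. (10).

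From now on we use the Fock space over $\mathbb Z$. The generator $\mathcal L$ retains only the terms inside $[-L,L]$, while sums in all other operators run over $\mathbb Z$.

## II. Light-cone bound

Let $X^+$ and $X^-$ be the rightmost and leftmost occupied sites of a nonempty configuration. Call a bounded, norm-continuous generator $\mathcal K(\tau)$ *admissible* if it is the sum of a nonpositive diagonal operator and an anti-Hermitian operator with only the following matrix elements:

- hops of one particle to a neighboring site, of modulus at most $1$;
- additions or removals of a doubly occupied site within distance $r_0$ of another particle, of modulus at most $C|U|$.

The generator $\mathcal L$ is admissible. We show that the propagator $\mathcal G$ of an admissible generator satisfies, for $0<\mu\le1$,

$$
\big\|e^{\pm\mu X^\pm}\mathcal G(\tau,\tau')e^{\mp\mu X^\pm}\big\|\le2\exp\big[(2\sinh\mu+C\mu U^2)(\tau-\tau')\big].\tag{S-3}
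$$

The same bound holds for $\mathcal G^\dagger$, because $\mathcal K^\dagger$ is admissible. Weighting an operator by its endpoint is a standard method [18]. The additional input here is a Hardy inequality, which makes the velocity correction quadratic in $U$.

By reflection, it suffices to treat $X^+$. Label the modes $(x,-)$ and $(x,+)$ by $2x$ and $2x+1$, so that a hop changes a label by $2$. Let $p$ be the largest occupied label and put $X:=p/2$, which is $X^+$ or $X^++\frac12$.

Join two configurations by an edge if a hop between them changes $X$, and give the edge the weight $\Delta:=|X-X'|\in\{\frac12,1\}$. The edges at a configuration are:

- $p\to p+2$, of weight $1$;
- $p-1\to p+1$, of weight $\frac12$, if $p-1$ is occupied;
- $p\to p-2$, if $p-2$ is empty, of weight $\frac12$ when $p-1$ is occupied and $1$ otherwise.

The total weight is $2$ if $p-2$ is empty. Otherwise it is at most $\frac32$, and we call the configuration *blocked*. For a vector $u$, put $u_S:=|\langle e_S,u\rangle|$ and

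$$
\mathsf D:=\frac12\sum_{\rm edges}(u_S-u_{S'})^2+\frac12\sum_{\rm blocked}u_S^2 .
$$

By anti-Hermiticity, a pair $\{S,S'\}$ contributes at most $2\sinh(\mu|X-X'|)\,|\mathcal K_{SS'}|\,u_Su_{S'}$ to ${\rm Re}\langle u,e^{\mu X}\mathcal Ke^{-\mu X}u\rangle$. The hops therefore contribute at most

$$
\sinh\mu\sum_{\rm edges}\Delta\big[u_S^2+u_{S'}^2-(u_S-u_{S'})^2\big]\le\sinh\mu\,\big(2\|u\|^2-\mathsf D\big).
$$

A pair addition changes $X$ only if it produces a *crowded* configuration. This means that the rightmost site is doubly occupied and another particle lies within distance $r_0$.

Starting from a crowded configuration, repeat the move $p\to p-2$ until it is blocked. This takes at most $2r_0$ steps. Any configuration on the path determines the starting point once the number of steps is known, so each edge and endpoint is used a bounded number of times. Telescoping along the paths and using the Cauchy–Schwarz inequality gives the Hardy inequality

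$$
\sum_{\rm crowded}u_S^2\le C\mathsf D .
$$

The pair terms thus contribute at most $C\mu|U|\mathsf D^{1/2}\|u\|\le\mu\mathsf D+C'\mu U^2\|u\|^2$. Adding the two contributions and applying Grönwall's inequality proves Eq. (S-3).

We use this bound with $\mu=t^{-1/3}$, for which $(\mu^3+\mu U^2)T\le C$. Suppose a unit vector is supported on $X^+\le x$. After a time $\tau\le T$, its part with $X^+\ge x+2\tau+y$ has norm at most

$$
Ce^{-y/t^{1/3}} .\tag{S-4}
$$

The reflected statement holds for $X^-$. Both statements hold for adjoint propagators, and both remain true if a fixed number of diagonal projections is inserted during the evolution.

## III. Weighted norms around the front

Let $\eta>0$ be a constant, chosen sufficiently small depending on $V$, $n$, and $\varepsilon$. Set

$$
R:=t^{1/3+\eta},\qquad N_*:=\lceil(\ln t)^2\rceil,\qquad x_\tau:=2\tau-T\quad(0\le\tau\le T).
$$

For $1\le\lambda\le t^{2\eta}$, let $W_\tau$ multiply $e_S$ by $\prod_{(x,\sigma)\in S}w_x$, where $w_x:=\lambda e^{(x-x_\tau)/R}$. We write $\tilde X:=W_\tau XW_\tau^{-1}$. This conjugation replaces $c_x^\dagger$ by $w_xc_x^\dagger$ and $c_x$ by $w_x^{-1}c_x$.

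In Secs. III–VI all vectors have $\mathcal N\le2N_*$. The notation $a\lesssim b$ means $a\le C(\lambda N_*)^Cb$, with $C$ depending only on $V$.

In the weighted picture, the free generator is $A_0:=\tilde{\mathcal L}_0-2\mathcal N/R$. It is the second quantization of a Fourier multiplier $d(q)$ with

$$
{\rm Re}\,d(q)=2\sinh(1/R)\cos q-2/R\le R^{-3}-R^{-1}(2-2\cos q).\tag{S-5}
$$

The weight thus turns dispersion into dissipation, as in Kato's treatment of the Korteweg–de Vries equation [19]. Define

$$
\|v\|_D^2:=\sum_{x,\sigma}\|(c_{x+1,\sigma}-c_{x\sigma})v\|^2+R^{-2}\|v\|^2,\qquad
\|X\|_*:=\sup_{\tau,u,v}\frac{|\langle u,\tilde Xv\rangle|}{\|u\|_D\|v\|_D}.
$$

We call $\|X\|_*$ the *size* of $X$. Equation (S-5) gives

$$
{\rm Re}\langle v,A_0v\rangle\le-R^{-1}\|v\|_D^2+3N_*R^{-3}\|v\|^2 .\tag{S-6}
$$

Since $\|v\|\le R\|v\|_D$ and $\|v\|_D\lesssim\|v\|$, we also have

$$
\|\tilde X\|\lesssim\|X\|_*\le R^2\sup_\tau\|\tilde X\|,\qquad\|XY\|_*+\|YX\|_*\lesssim R\|X\|_*\sup_\tau\|\tilde Y\| .\tag{S-7}
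$$

Projections onto ranges of $\mathcal N$ do not increase the size.

**Basic estimate.** Consider

$$
X=\sum_{|x-x_\tau|\le3R}C_x^\dagger O_xC'_x,\qquad\|\tilde O_x\|\le\omega,
$$

where $C_x$ and $C'_x$ are products of $p$ and $q$ annihilators at fixed offsets from $x$. If the $O_x$ are scalars, we call $X$ a *local term of type* $(p,q)$. We claim that

$$
|\langle u,\tilde Xv\rangle|\lesssim\omega\,\rho_p(u)\rho_q(v),\tag{S-8}
$$

where

$$
\rho_0(v)=R^{1/2}\|v\|,\quad\rho_1(v)=\|v\|,\quad\rho_2(v)=(\|v\|\|v\|_D)^{1/2},\quad\rho_p(v)=\|v\|_D\ \ (p\ge3).
$$

If $C_x$ or $C'_x$ is instead a difference $c_{x+i,\sigma}-c_{x+i',\sigma}$, the estimate holds with $\rho_3$ on that side. In particular,

$$
\|X\|_*\lesssim\omega R^{e_p+e_q},\qquad e_p:=\max\{0,(3-p)/2\},\tag{S-9}
$$

with $e=0$ for a difference. Moreover, $\|\tilde X\|\lesssim\omega$ if $p,q\ge1$.

To prove Eq. (S-8), note that the conjugation multiplies each monomial by a scalar $\lesssim1$. It turns a difference into such a scalar times the sum of that difference and $O(1/R)$ times one operator. By the Cauchy–Schwarz inequality, it is enough to show $\sum_x\|C_xv\|^2\lesssim\rho_p(v)^2$.

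This is immediate for $p=0$, for $p=1$, and for differences. For $p\ge3$, two annihilators have the same $\sigma$. The identity $c_{y\sigma}c_{y'\sigma}=c_{y\sigma}(c_{y'\sigma}-c_{y\sigma})$ then reduces the claim to a difference.

For $p=2$, apply the inequality $\sup_yh(y)^2\le2\|h\|_{\ell^2}\|\nabla h\|_{\ell^2}$ to $h(y)=\|c_{y\sigma'}c_{x\sigma}v\|$, where $\nabla$ is the forward difference. Summing over $x$ with the Cauchy–Schwarz inequality gives the bound $4N_*\|v\|\|v\|_D$.

## IV. Removal of the interaction at first order

Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\chi_x:=\chi((x-x_\tau)/R)$. Let $B_\tau$ be $B$ with $Q_x$ replaced by $\chi_xQ_x$, and define

$$
\delta X:=[\mathcal L_0,X]-\partial_\tau X .
$$

We construct an operator $Y_+$ such that

$$
\|\tilde Y_+\|\lesssim R^{1/2},\qquad\|\delta Y_++B_\tau\|_*\lesssim1 .\tag{S-10}
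$$

For comparison, Eq. (S-9) gives only $\|B_\tau\|_*\lesssim R$. The operator $Y_+$ is bilocal, like the generators of weak integrability-breaking perturbations [20], but it acts on the space of operators.

### A. The kernel

For a kernel $K(z,z')$, introduce the formal series

$$
\Psi_\sigma[K]:=\sum_{y,z,z'}K(z,z')\,c^\dagger_{y+z,\sigma}c^\dagger_{y+z',\sigma}c^\dagger_{y,-\sigma},\qquad
\mathsf K(\alpha,\beta):=\sum_{z,z'}K(z,z')\alpha^z\beta^{z'} .
$$

Only the antisymmetric part of $\mathsf K$ contributes to $\Psi_\sigma$. Commutation with $\mathcal L_0$ multiplies $\mathsf K$ by

$$
\mathsf w:=\alpha-\alpha^{-1}+\beta-\beta^{-1}+(\alpha\beta)^{-1}-\alpha\beta=\frac{(1-\alpha)(1-\beta)(1-\alpha\beta)}{\alpha\beta}.
$$

With $\mathsf V(\alpha):=\sum_zV_z\alpha^z$, we choose

$$
\mathsf K:=\tfrac12\,\mathsf p(\alpha,\beta)\,\vartheta(\alpha),\qquad
\mathsf p:=\frac{\mathsf V(\alpha)-\mathsf V(\beta)}{\alpha+\alpha^{-1}-\beta-\beta^{-1}},\qquad
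\vartheta(\alpha):=\tfrac12+\sum_{z\ge1}\alpha^z .
$$

Because $V$ is even, $\mathsf p$ is a symmetric polynomial in $\alpha+\alpha^{-1}$ and $\beta+\beta^{-1}$. The identity $(1-\alpha)(1-\beta)[\vartheta(\alpha)-\vartheta(\beta)]=\alpha-\beta$ yields

$$
\mathsf w\,[\mathsf K(\alpha,\beta)-\mathsf K(\beta,\alpha)]=-\tfrac12[\mathsf V(\alpha)-\mathsf V(\beta)].
$$

Equivalently,

$$
[\mathcal L_0,\Psi_\sigma[K]]+\Psi_\sigma[\tfrac12V_z\delta_{z',0}]=0 .\tag{S-11}
$$

The kernel vanishes for $z<-r_0$ or $|z'|>r_0$. For $z>r_0$, it equals the coefficient $\theta_{z'}$ of $\beta^{z'}$ in $\frac12\mathsf p(1,\beta)$. We have

$$
\theta_z=\frac12\sum_{r\ge1}V_r\max(r-|z|,0),\qquad K(z,z')+K(-z,-z')=\theta_{z'},\qquad\sum_zV_z(\theta_0-\theta_z)=\Gamma .\tag{S-12}
$$

The first formula is the expansion of the Fejér kernel, and the third follows from it. The second holds because the coefficients of $\alpha^z$ and $\alpha^{-z}$ in $\vartheta$ add up to $1$.

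### B. Derivation of Eq. (S-10)

Define

$$
Y_+:=\sum_{x,y,z',\sigma}\chi_xK(x-y,z')\,c^\dagger_{x\sigma}c^\dagger_{y+z',\sigma}c^\dagger_{y,-\sigma}c_{x\sigma}.
$$

Since $\theta$ is even, this can be written as

$$
Y_+=\sum_y\Theta_yq_y+Y_{\rm loc},\qquad\Theta_y:=\sum_z\theta_zc^\dagger_{y+z,+}c^\dagger_{y-},\qquad q_y:=\sum_{x>y}\chi_xQ_x .\tag{S-13}
$$

Here $Y_{\rm loc}$ is a finite sum of local terms of type $(3,1)$, with coefficients proportional to $\chi_x$.

The *string* $\Sigma_x:=\sum_{y<x}\Theta_y$ converges in norm in the weighted picture. Indeed, $\sum_y\|\Theta_y^\dagger u\|^2\lesssim\|u\|^2$, so for $x\le x_\tau+3R$,

$$
\|\tilde\Sigma_x\|\lesssim\Big(\sum_{y<x}w_y^4\Big)^{1/2}\lesssim R^{1/2}.\tag{S-14}
$$

As $\sum_y\Theta_yq_y=\sum_{x,\sigma}\sigma\chi_xc^\dagger_{x\sigma}\Sigma_xc_{x\sigma}$, the first bound in Eq. (S-10) follows from Eq. (S-8).

For the second bound, we use the continuity equations

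$$
[\mathcal L_0,\Theta_y]=\Xi_y-\Xi_{y-1},\qquad[\mathcal L_0,Q_x]=I_x-I_{x-1},
$$

where

$$
\Xi_y=\sum_z\theta_z\big(c^\dagger_{y+z+1,+}c^\dagger_{y-}+c^\dagger_{y+z,+}c^\dagger_{y+1,-}\big),\qquad
I_x=Q_x+Q_{x+1}-\sum_\sigma\sigma\,\nabla c^\dagger_{x\sigma}\nabla c_{x\sigma}.
$$

Summation by parts gives

$$
\begin{aligned}
\delta\sum_y\Theta_yq_y={}&\sum_y\chi_{y+1}(\Xi_yQ_{y+1}-\Theta_yI_y)+\sum_y(\nabla\chi_y)\Theta_yQ_{y+1}\\
&+\sum_{x,\sigma}\sigma(\nabla\chi_x)\,\nabla c^\dagger_{x\sigma}\,\Sigma_x\,\nabla c_{x\sigma}
-\sum_{x,\sigma}\sigma(\partial_\tau\chi_x+\chi_{x+1}-\chi_{x-1})\,c^\dagger_{x\sigma}\Sigma_xc_{x\sigma}.
\end{aligned}
$$

We have $\nabla\chi_x=O(R^{-1})$. Because the cutoff moves with velocity $2$, the coefficient in the last sum is $O(R^{-3})$. By Eqs. (S-9) and (S-14), the last three sums have sizes $\lesssim1$, $R^{-1/2}$, and $R^{-1/2}$, respectively. Also $\|\partial_\tau Y_{\rm loc}\|_*\lesssim1$.

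The rest of $\delta Y_++B_\tau$ is a finite sum of local terms of type $(3,1)$, with coefficients proportional to translates of $\chi$. In each monomial, move the annihilator and the argument of $\chi$ to the leftmost site $x$ of the three creators. By Eq. (S-9), the error has size $\lesssim1$. The result is

$$
\sum_{x,\sigma}\chi_x\Lambda_{x\sigma}c_{x\sigma},
$$

where $\Lambda_{x\sigma}$ is a combination of creator triples with leftmost site $x$, independent of $\chi$.

To identify $\Lambda_{x\sigma}$, set $\chi\equiv1$ in the formal series $\delta Y_++B_\tau$. Then replace every annihilator with index $\sigma$ by $1$, and the others by $0$. This substitution sends $[\mathcal L_0,c_{x\sigma}]=c_{x+1,\sigma}-c_{x-1,\sigma}$ to zero. Hence $\sum_x\Lambda_{x\sigma}$ is the left-hand side of Eq. (S-11), which vanishes. Triples with different leftmost sites are linearly independent, so every $\Lambda_{x\sigma}$ is zero. This proves Eq. (S-10).

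## V. Evaluation of the second-order terms

Write $X\equiv X'$ if $\|X-X'\|_*\lesssim R^{3/2}$, and put $Q_\chi:=\sum_x\chi_xQ_x$. We show that

$$
[B_\tau,Y_+]\equiv0,\qquad Y_+B_\tau^\dagger\equiv0,\qquad[B_\tau^\dagger,Y_+]\equiv\tfrac14\Gamma Q_\chi^2 .\tag{S-15}
$$

Equation (S-8) gives $\|W_\tau B_\tau^\dagger W_\tau^{-1}v\|\lesssim\|v\|_D$. Together with Eq. (S-10), this proves the second relation.

For $X=B_\tau$ or $B_\tau^\dagger$, Eq. (S-13) gives

$$
[X,Y_+]=[X,Y_{\rm loc}]+\sum_x\chi_x\Sigma_x[X,Q_x]+\sum_y[X,\Theta_y]q_y .\tag{S-16}
$$

We apply Eq. (S-9) to the three parts.

1. After normal ordering, $[X,Y_{\rm loc}]$ consists of local terms. Their type is $(5,1)$ for $X=B_\tau$, and $(3,3)$, $(2,2)$, or $(1,1)$ for $X=B_\tau^\dagger$. All but those of type $(1,1)$ are $\equiv0$.

2. The commutator $[X,Q_x]$ has type $(3,1)$ or $(1,3)$, and $\Sigma_x$ commutes with its creators. Thus Eq. (S-9) applies with $\omega\lesssim R^{1/2}$, and the second part is $\equiv0$.

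3. The commutator $[B_\tau,\Theta_y]$ has type $(4,0)$, while $[B_\tau^\dagger,\Theta_y]$ has types $(2,2)$ and $(1,1)$. The operator $q_y$ is diagonal, has norm $\lesssim1$, and changes by a bounded scalar when moved past an annihilator. The contributions of types $(4,0)$ and $(2,2)$ are therefore $\equiv0$.

This proves the first relation in Eq. (S-15).

In $[B_\tau^\dagger,Y_+]$, normal ordering leaves two kinds of terms: local terms $c^\dagger c$, and terms $c^\dagger q_yc$ with both operators near $y$. The two operators carry the same $\sigma$ by charge conservation. Moving them and the cutoffs to a common site costs size $\lesssim R$. Consequently,

$$
[B_\tau^\dagger,Y_+]\equiv g_1\sum_{x,\sigma}\chi_x^2c^\dagger_{x\sigma}c_{x\sigma}+g_2\sum_{y,\sigma}\sigma\chi_yc^\dagger_{y\sigma}q_yc_{y\sigma}.\tag{S-17}
$$

The dependence on $\sigma$ follows from the exchange $+\leftrightarrow-$, which preserves $B$ and $Y_+$ and reverses the sign of $\sum_y\Theta_y$.

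Each constant is the sum of the coefficients of the corresponding terms at $\chi\equiv1$. The local terms are the restriction of $B^\dagger Y_+$ to one-particle states. Therefore

$$
g_1=\langle Bc^\dagger_{0+}\Omega,\Psi_+[K]\Omega\rangle=\frac12\sum_zV_z[K(z,0)-K(0,z)]=\frac\Gamma4 .
$$

The last step symmetrizes under $z\to-z$ and uses Eq. (S-12).

The terms with $q_y$ come from contracting both creators of $\Theta_y$ with $B^\dagger$. Therefore

$$
g_2=\sum_{x,y}\langle Bc^\dagger_{0+}\Omega,\,c^\dagger_{x+}\Theta_y\Omega\rangle=\frac12\sum_zV_z(\theta_0-\theta_z)=\frac\Gamma2 .
$$

The second sum in Eq. (S-17) equals $\sum_{y<x}\chi_y\chi_xQ_yQ_x$. The first differs from $\sum_x\chi_x^2Q_x^2$ by a local term of type $(2,2)$. Since $g_2=2g_1$, the two sums complete the square $\frac14\Gamma Q_\chi^2$, which proves Eq. (S-15).

## VI. Derivation of Eq. (11)

Let $P$ and $P'$ project onto $1\le\mathcal N\le N_*$ and $1\le\mathcal N\le N_*-2$, respectively. Put $\mathcal B:=P(B_\tau+B_\tau^\dagger)P$. On the range of $P$, consider the admissible generators

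$$
\mathcal K_1:=\mathcal L_0+{\rm i}U\mathcal B,\qquad
\mathcal K_2:=\mathcal L_0-\tfrac14\Gamma U^2Q_\chi^2P',\qquad
\mathcal K_3:=\mathcal L_0-\tfrac14\Gamma U^2Q^2P' .
$$

Denote their propagators by $\mathcal G_i(\tau,\tau')$, and put $\tilde{\mathcal G}_i:=W_\tau\mathcal G_iW_{\tau'}^{-1}$. Let $\Pi_\tau$ project onto the configurations in the range of $P$ that lie within distance $R/2$ of $x_\tau$.

The precise form of Eq. (11) is that, for $0\le\tau'\le\tau\le T$ and $1\le\lambda\le t^{2\eta}$,

$$
\|\tilde{\mathcal G}_3\|\le C,\qquad\|\Pi_\tau(\tilde{\mathcal G}_1-\tilde{\mathcal G}_3)\Pi_{\tau'}\|\le t^{-\varepsilon/2}.\tag{S-18}
$$

The first bound follows from Eq. (S-6), since $N_*T/R^3\to0$. We prove the second in three steps.

**Step 1: including the adjoint terms.** Define $X^\sharp(\tau):=\mathcal IX(T-\tau)^\dagger\mathcal I$. This operation reverses products and satisfies

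$$
\mathcal L_0^\sharp=\mathcal L_0,\qquad B_\tau^\sharp=B_\tau^\dagger,\qquad Q_\chi^\sharp=Q_\chi,\qquad\delta(X^\sharp)=-(\delta X)^\sharp .
$$

Moreover, $\mathcal IW_\tau\mathcal I=\lambda^{2\mathcal N}W_{T-\tau}^{-1}$. The operators in Eqs. (S-10) and (S-15) change $\mathcal N$ by at most $4$, so $\sharp$ preserves those estimates up to a fixed power of $\lambda$.

Set $Y:=P(Y_+-Y_+^\sharp)P$. The projection $P$ commutes with $\mathcal L_0$, and

$$
[PB_\tau P,PY_+P]=P[B_\tau,Y_+]P,\qquad
[PB_\tau^\dagger P,PY_+P]=[B_\tau^\dagger,Y_+]P'-Y_+B_\tau^\dagger(P-P').
$$

Also, $[\mathcal B,Y]=[\mathcal B,PY_+P]+[\mathcal B,PY_+P]^\sharp$. Hence, with $\mathcal E:=\delta Y+\mathcal B$,

$$
\|\tilde{\mathcal B}\|\lesssim1,\qquad\|\tilde Y\|\lesssim R^{1/2},\qquad\|\mathcal E\|_*\lesssim1,\qquad[\mathcal B,Y]\equiv\tfrac12\Gamma Q_\chi^2P' .\tag{S-19}
$$

**Step 2: transformation and energy estimate.** Write

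$$
\tilde{\mathcal G}_1(\tau,\tau')=e^{{\rm i}U\tilde Y(\tau)}\,\mathcal G'(\tau,\tau')\,e^{-{\rm i}U\tilde Y(\tau')}.
$$

The exponentials differ from the identity by $\lesssim|U|R^{1/2}$ in norm. The generator of $\mathcal G'$ is

$$
A_0+{\rm i}Ue^{-{\rm i}U\tilde Y}\tilde{\mathcal B}e^{{\rm i}U\tilde Y}+{\rm i}U\int_0^1e^{-{\rm i}\zeta U\tilde Y}\,\widetilde{\delta Y}\,e^{{\rm i}\zeta U\tilde Y}d\zeta .
$$

By Taylor's theorem, this equals

$$
A_0+{\rm i}U\tilde{\mathcal E}-\tfrac12U^2[\tilde{\mathcal B}+\tilde{\mathcal E},\tilde Y]
$$

up to an operator of norm $\lesssim|U|^3R$. By Eqs. (S-7) and (S-19), it is the generator of $\tilde{\mathcal G}_2$ plus a remainder $\tilde{\mathcal R}$ satisfying

$$
R\|\mathcal R\|_*\lesssim|U|R+U^2R^{5/2}+|U|^3R^4\le3t^{4\eta-\varepsilon}.\tag{S-20}
$$

The term $|U|^3R^4$ is the source of the exponent $4/9$. For small $\eta$, we obtain $R\|\mathcal R\|_*\le t^{-2\varepsilon/3}$.

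Let $v(\tau)$ evolve under $\mathcal G'$. Equation (S-6) then gives

$$
\frac d{d\tau}\|v\|^2\le-R^{-1}\|v\|_D^2+6N_*R^{-3}\|v\|^2 .
$$

For a unit initial vector, it follows that $\int\|v\|_D^2\,d\tau\le CR$. The same holds for a unit vector evolving backward under $\tilde{\mathcal G}_2^\dagger$. Duhamel's formula and the Cauchy–Schwarz inequality yield $\|\mathcal G'-\tilde{\mathcal G}_2\|\le CR\|\mathcal R\|_*$. Thus

$$
\|\tilde{\mathcal G}_1-\tilde{\mathcal G}_2\|\le Ct^{-2\varepsilon/3}.
$$

**Step 3: removing the cutoff.** The operator $\mathcal K_2-\mathcal K_3$ is diagonal. At time $\tau''$, it vanishes unless $X^+>x_{\tau''}+R$ or $X^-<x_{\tau''}-R$.

Apply Duhamel's formula to $\Pi_\tau(\mathcal G_2-\mathcal G_3)\Pi_{\tau'}$. In the first case we use Eq. (S-4) for the forward factor, and in the second for the backward factor. This gives the bound $CTN_*^2e^{-t^\eta/2}$. Inserting the weights costs at most $(e\lambda)^{2N_*}=e^{O((\ln t)^3)}$, so the error remains negligible. This proves Eq. (S-18).

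## VII. Derivation of Eq. (7)

### A. Restriction to the moving strip

For large $t$, we have $l\ge T-R/4$. The vector $\mathcal Ie_S$ has $X^+\le-l$. By Eq. (S-4), a term of Eq. (9) with $X^+(S)=m$ is at most $C_se^{-(m-T)/t^{1/3}}$ in modulus. There are at most $[2(m-l+1)]^n$ such terms, so those with $m>T+R/4$ have a negligible sum. The same argument applies to the free dynamics.

Let $\mathcal S$ be the set of remaining configurations. Then $|\mathcal S|\le(2R)^n$, so errors that are negligible for each $S$ remain negligible after summation.

For $S\in\mathcal S$, put $u(\tau):=\mathcal G_1(\tau,0)\mathcal Ie_S$ and $v(\tau):=e^{-(T-\tau)\mathcal L}e_S$. Duhamel's formula reads

$$
\langle e_S,[e^{T\mathcal L}-\mathcal G_1(T,0)]\mathcal Ie_S\rangle=\int_0^T\langle v(\tau),(\mathcal L-\mathcal K_1)u(\tau)\rangle\,d\tau .\tag{S-21}
$$

The norm of $(\mathcal L-\mathcal K_1)P$ is at most a power of $N_*$. By Eq. (S-4), we may restrict $u$ to $X^+\le x_\tau+R/3$ and $v$ to $X^-\ge x_\tau-R/3$, at negligible cost. Both generators change $X^\pm$ by at most $r_0$, so only components of $u$ in the range of $\Pi_\tau$ then contribute.

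On this range, $\mathcal L-\mathcal K_1={\rm i}U(1-P)B$, which acts only on components with $\mathcal N\ge N_*-1$. Use Eq. (S-18) with $\lambda=e^2$. It gives $\|W_\tau\Pi_\tau u(\tau)\|\le C_n$, while $W_\tau\ge e^{\mathcal N}$ on the range of $\Pi_\tau$. The relevant components thus have norm $O(e^{-N_*})$, and Eq. (S-21) is negligible.

Fix an integer $\nu>2(n+1)/\varepsilon$ and set $\tau_i:=iT/\nu$. We may insert $\Pi_{\tau_i}$ at every time $\tau_i$ in $\langle e_S,\mathcal G_1(T,0)\mathcal Ie_S\rangle$, at negligible cost. Indeed, a discarded configuration has $X^+>x_{\tau_i}+R/2$ or $X^-<x_{\tau_i}-R/2$, and Eq. (S-4) applies to the forward or backward vector, respectively. The same holds for $\mathcal G_3$.

### B. Summation over configurations

Applying Eq. (S-18) term by term is not enough, because $|\mathcal S|$ grows like $R^n$. We use the smoothing in Eq. (S-5) to remove this factor.

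Take $\lambda=1$ in the weights, put $\Lambda:=t^{2\eta}$, and define

$$
G_i:=\Pi_{\tau_i}\tilde{\mathcal G}_3(\tau_i,\tau_{i-1})\Pi_{\tau_{i-1}},\qquad
E_i:=\Pi_{\tau_i}\tilde{\mathcal G}_1(\tau_i,\tau_{i-1})\Pi_{\tau_{i-1}}-G_i .
$$

Equation (S-18), used with $\lambda=1$ and $\lambda=\Lambda$, gives

$$
\|G_i\|\le C,\qquad\|E_i\|\le t^{-\varepsilon/2},\qquad\|\Lambda^{\mathcal N}E_i\Lambda^{-\mathcal N}\|\le t^{-\varepsilon/2}.\tag{S-22}
$$

The operator $G_i$ is a contraction times the multiplicative second quantization of $g=1_Ie^{(T/\nu)d}1_{I'}$, where $I$ and $I'$ are intervals of length $R$. Splitting $g$ into two Hilbert–Schmidt factors and using Eq. (S-5), we bound its trace norm by

$$
\|g\|_{\rm tr}\le CR\int_{-\pi}^\pi e^{(T/\nu){\rm Re}\,d(q)}dq\le C_\nu(R^3/T)^{1/2}\le\Lambda .
$$

Consequently,

$$
\|G_i\Lambda^{-\mathcal N}\|_{\rm tr}\le\det(1+|g|/\Lambda)\le e .\tag{S-23}
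$$

Let $\Pi_{\mathcal S}$ project onto the span of the $e_S$ with $S\in\mathcal S$, and put $Z:=W_0\mathcal I\Pi_{\mathcal S}W_T^{-1}$. This operator has norm at most $C_n$ and rank at most $(2R)^n$, and its range has $\mathcal N=n$. Up to a negligible error, the sum in Eq. (9) equals

$$
{\rm Tr}\big[(G_\nu+E_\nu)\cdots(G_1+E_1)Z\big].
$$

Expanding the product gives three kinds of terms.

- The term containing only $E$'s is at most $C_nt^{-\nu\varepsilon/2}R^n=o(1)$.

- In a mixed term, let $G_i$ be the rightmost $G$ and write
$$
G_iE_{i-1}\cdots E_1Z=(G_i\Lambda^{-\mathcal N})(\Lambda^{\mathcal N}E_{i-1}\Lambda^{-\mathcal N})\cdots(\Lambda^{\mathcal N}E_1\Lambda^{-\mathcal N})\,\Lambda^nZ .
$$
The full term contains at least one $E$. By Eqs. (S-22) and (S-23), its trace is $O(t^{2n\eta-\varepsilon/2})$, which is $o(1)$ for small $\eta$.

- In the term containing only $G$'s, we remove the projections as in Sec. VII A. On the vectors $\mathcal Ie_S$, we have $Q=j-k$ and $P'=1$, and both operators commute with $\mathcal L_0$.

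Recalling that $T=2t$, we conclude that

$$
M_{j,k}(t,l)=e^{-(j-k)^2\Gamma U^2t/2}\,\frac{j!\,k!}{2^n}\sum_S\langle e_S,e^{T\mathcal L_0}\mathcal Ie_S\rangle+o(1),\tag{S-24}
$$

where the sites of $S$ may now range over $[l,\infty)$.

### C. The free limit

The one-particle kernel of $e^{T\mathcal L_0}$ is $J_{y-x}(4t)$. The factor multiplying the exponential in Eq. (S-24) is therefore

$$
\frac1{2^n}\sum_{\substack{m_1,\dots,m_n\ge l\\\text{distinct}}}\det\big[J_{m_p+m_q}(4t)\big]_{p,q=1}^{j}\,\det\big[J_{m_p+m_q}(4t)\big]_{p,q=j+1}^{n}.\tag{S-25}
$$

Put $m_p=2t+x_p(2t)^{1/3}/2$. The classical Bessel asymptotics, also used in Ref. [3], state that

$$
(2t)^{1/3}J_{m_p+m_q}(4t)\to{\rm Ai}\left(\frac{x_p+x_q}2\right),
$$

uniformly for bounded $x_p$ and $x_q$. Cauchy's formula for the generating function $e^{2t(z-1/z)}$, on the circle $|z|=e^\mu$ with $\mu=t^{-1/3}$, gives

$$
|J_m(4t)|\le e^{-\mu m}\int_{-\pi}^\pi\frac{dq}{2\pi}e^{4t\sinh\mu\cos q}\le Ct^{-1/3}e^{-\mu(m-4t)} .
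$$

Thus Eq. (S-25) is a Riemann sum dominated by an integrable exponential, and the omitted terms with coinciding sites contribute $O(t^{-1/3})$. Its limit is $\mathcal M_j(s)\mathcal M_k(s)$. Substituting this into Eq. (S-24) proves Eq. (7). ∎
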